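# The Token Cost of Renewing Border Inputs under Repeated Small Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Border Inputs are prompts whose best next tokens are nearly tied. They reveal small changes in an LLM API within a few output tokens. Updates move them away from the tie, however, so a long-running monitor has to replace them.

We determine the minimax cost of such monitoring, up to constant factors, for endpoints whose only randomness is temperature sampling. We assume that near ties are rare (a linear margin condition) and that the updates are fixed in advance. Each update moves logit differences by at most $\epsilon$ and changes the greedy token on at least a given fraction of prompts.

At temperatures up to $\epsilon$, each renewed Border Input costs $\Theta(1/\epsilon)$ output tokens, so searching again from scratch is optimal. With unrestricted temperatures, the amortized cost falls to $\Theta(\log(1/\epsilon)\log\log(1/\epsilon))$. Access to log-probabilities removes only the $\log\log$ factor. With $r$ fixed positive temperatures, the cost is $\Omega(\epsilon^{-2/(3r+2)})$. The lower bounds hold for all adaptive monitors.

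## 1 Introduction

The model behind an LLM API can be updated many times without notice. A user who wants to record these updates needs a detector that stays sensitive after its first alarm.

Chauvin et al. (2026a) introduced B3IT, a detector that sees only output tokens. Its initialization stage searches at minimal temperature for *Border Inputs* (BIs), and its detection stage queries them again. Given a two-way tie, they prove that their test has optimal error, up to a constant factor, against the collapse of that tie. Their experiments use three samples per BI for a check, whereas finding a BI can take a thousand requests or more. Their analysis covers one change. The direct way to follow a sequence of changes is to repeat the search after every alarm.

We ask how much of this repeated cost can be avoided. A prompt that is far from a tie needs many small updates to reach one, and can be ignored until then. Samples at minimal temperature do not reveal that distance, but warmer samples do. This suggests following future BIs through a ladder of temperatures as they approach the border.

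Following one prompt resembles noisy binary search, with one difference: past versions of the model cannot be queried. A monitor that wrongly ignores a prompt cannot go back and recover the tie it missed. We prove that this costs exactly a $\log\log$ factor.

**Contributions.** Consider $T$ rounds with at most $K$ updates. Each update has size at most $\epsilon$ and changes the greedy token on at least a fraction $p$ of prompts. Under the assumptions of Section 2, the minimax number of queries needed to get every round right with probability $1-\delta$ has order

$$\Phi(A):=\frac{\ln(K/\delta)}{p}\,\big(1+\epsilon T+\epsilon K A\big).\tag{1}$$

The three terms pay for the first search, the routine checks and the renewals. The factor $A$ is the price of one renewed BI.

| Access | Price $A$ |
|---|---|
| Tokens, temperatures at most $\epsilon$ | $1/\epsilon$ |
| Tokens, greedy decoding and the best $r$ positive temperatures (for $T=K$, with $r$ and the vocabulary size fixed) | $\epsilon^{-2/(3r+2)}$ |
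| Tokens, all temperatures | $\log(1/\epsilon)\log\log(1/\epsilon)$ |
| Log-probabilities | $\log(1/\epsilon)$ |

**(1)** We prove the lower bounds for arbitrary adaptive monitors, whether or not they are built on BIs. **(2)** We match them with one scheme, *Ladder*, which assumes nothing about the architecture. **(3)** We conclude that, in this model, restarting is optimal at low temperature, while warm queries reduce the renewal price exponentially.

**Roadmap.** Section 2 sets up the problem. Section 3 develops the lower bounds. Section 4 presents Ladder and the main theorem. Proofs are in Appendix B.

## 2 System model

Let $\mathcal X$ be a finite set of prompts with a known distribution $\mu$, and let $d\ge2$ be the vocabulary size. A model assigns to each prompt $x$ a logit vector $z(x)\in\mathbb R^d$ with a unique largest entry, the *top token*. A query $(x,\tau)$ returns one independent sample from $\operatorname{softmax}(z(x)/\tau)$. A *greedy* query has $\tau=0$ and returns the top token.

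**Monitoring.** In rounds $t=0,\dots,T$ the endpoint serves models $z_0,\dots,z_T$, fixed in advance. Round $t\ge1$ is an *update* if $z_t\ne z_{t-1}$. In each round the monitor makes adaptive queries and then decides whether that round is an update. It *succeeds* if all $T$ decisions are correct.

**Margins.** The *gap* $\Delta$ of a logit vector is the difference between its two largest entries. Its *margin* is the unique $\gamma>0$ such that

$$\sum_{i\ne\mathrm{top}}e^{-(z_{\mathrm{top}}-z_i)/\gamma}=e^{-1}.$$

Thus $\Delta/(1+\ln(d-1))\le\gamma\le\Delta$, and $\gamma=\Delta$ when $d=2$. Prompts with margin at most $\epsilon$ play the role of BIs.

**Types of changes.** A sequence of models is *admissible* if it has at most $K$ updates and satisfies the following conditions.

- **(A1) Small updates.** Each update changes every difference between two logits of a prompt by at most $\epsilon$.
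- **(A2) Visible updates.** Each update changes the top token on a set of $\mu$-measure at least $p$.
- **(A3) Rare ties.** In every round, $\mu(\gamma\le u)\le u$ for all $u\ge\epsilon$.

A bound $\rho u$ in (A3) reduces to this case after multiplying logits, temperatures and $\epsilon$ by $\rho$. The conditions force $p\le\epsilon$ whenever an update occurs. Throughout, we assume

$$2\le K\le T,\qquad 0<\delta\le1/100,\qquad 0<p\le\epsilon/4096,\qquad \epsilon\le\epsilon_0,$$

where $\epsilon_0$ is a small absolute constant. The monitor knows these parameters.

**Cost.** Fix a set $\mathcal T$ of allowed temperatures. Let $Q(\mathcal T)$ be the least query budget with which, for every $(\mathcal X,\mu,d)$, some monitor succeeds with probability at least $1-\delta$ on every admissible sequence. Define $Q_{\rm lp}$ likewise for queries that return all log-probabilities.

We charge for output tokens only. When $\mathcal X$ consists of all contexts up to some length, a multi-token generation is a sequence of queries. The lower bounds therefore cover such generations too.

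## 3 Theoretical analysis and lower bounds

### 3.1 Rationale

An admissible update may affect only prompts that are nearly tied. A successful monitor must therefore keep querying such prompts. We let each prompt approach the border and leave again at unpredictable times, and ask what it costs to query it at the right moment.

### 3.2 From monitoring to catching one prompt

Let $L=4^J$ be the power of four with $256/\epsilon\le L<1024/\epsilon$. A *profile* is a random function $f:\{0,\dots,L-1\}\to\{0,1,2,\dots\}$, together with a random *target time* $k^*$, such that:

- $f(k^*)=0$, and consecutive values of $f$ differ by at most $1$;
- $f(0)>0$ and $f(L-1)$ are nonrandom and differ by at most $1$;
- $|\{k:f(k)<v\}|\le16v$ for all $v\ge1$.

In the *catching game*, a player makes finitely many adaptive queries $(k,\tau)$, with $\tau\in\mathcal T$ and **nondecreasing** times $k$. Answers come from a two-token model in which token 1 leads by $\frac\epsilon4(1+f(k))$. In the log-probability version, the answer is $f(k)$.

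A *catch* is a query at time $k^*$. Let $N$ count the queries up to and including the first catch, or all queries if there is no catch. The profile has *price at least $A$* if every player satisfies

$$\mathbb E N\ge A\cdot\mathbb P(\text{catch}).$$

This covers players who give up early, as a monitor with many candidate prompts may do. By linearity, it suffices to consider deterministic players.

**Theorem 3.1 (Reduction).** *If some profile has price at least $A$ with temperatures in $\mathcal T$, then $Q(\mathcal T)\gtrsim\Phi(A)$, already for $d=2$. The same implication holds for log-probability queries.*

*Proof.* See Appendix B.1.

### 3.3 The price at unrestricted temperature

**Theorem 3.2 (Iterated logarithm).** *There is a profile whose price is $\gtrsim J$ with log-probabilities, and $\gtrsim J\log J$ with tokens at arbitrary temperatures.*

*Proof.* See Appendix B.2.

The profile hides its target time in $J$ nested intervals. At each scale, the prompt moves toward the border either early or late. With probability at least $2^{-m}$, a set of $m$ token samples makes an early move look like a late one. The player then loses the prompt, and with it the queries already spent. Surviving all $J$ scales requires $m$ of order $\log J$.

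**Remark 3.3 (Straight-line drift).** For token queries, the game has a logarithmic price even if $f(k)=|k-k^*|$, with $k^*$ uniform on $G\ge2$ values. The first $n$ queries of a deterministic player can fall on fewer than $2^n$ different times. A player who queries at all has $\mathbb EN\ge1$. Hence $\mathbb P(\text{catch})\le(2^n/G+1/n)\,\mathbb EN$, and $n=\lceil\frac12\log_2G\rceil$ gives price $\gtrsim\log G$.

### 3.4 The price at restricted temperatures

**Theorem 3.4 (A missing scale).** *For an integer $1\le G\le L/8$, let*

$$\kappa:=\max\Big\{\frac1G,\ \sup_{\tau\in\mathcal T,\ \tau>0}\min\Big(\frac{\tau}{\epsilon G},\ \frac{\epsilon^2G^2}{\tau^2}\Big)\Big\}.$$

*Some profile has price at least $1/(176\kappa)$ with temperatures in $\mathcal T$.*

*Proof.* See Appendix B.3.

**Takeaway.** Every scale of margin needs a nearby temperature. A temperature that is too cold by a factor $\lambda$ forces a price of order $\lambda$. One that is too warm by a factor $\lambda$ forces order $\lambda^2$, up to the cap $G$.

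## 4 Ladder: Tracking Future Border Inputs

Ladder draws a pool of prompts once. A renewal stage selects the prompts to watch, and a detection stage queries them.

### 4.1 The Ladder Renewal Stage

For $u\ge\epsilon$, a *$(u,\eta)$-probe* is a pass/fail test of a prompt with two properties:

- **(P1)** A prompt with gap at most $u$ passes with probability at most $\eta$.
- **(P2)** Under (A3), a prompt drawn from $\mu$ fails with probability $O(u)$.

**Lemma 4.1 (Probes).** *Let $0<\eta\le1/2$. A $(u,\eta)$-probe can be implemented with any of the following:*

1. *one greedy query and $O(\log(1/\eta))$ queries at temperature $u$;*
2. *one greedy query and $O_d((\tau/u)^2\log(1/\eta))$ queries at any temperature $\tau\ge u$, where the constant in (P2) also depends on $d$;*
3. *one log-probability query.*

*Proof.* See Appendix B.4.

Choose block lengths $b_0<\dots<b_s$, each dividing the next. Set thresholds $u_i=\epsilon b_i\le1$, and choose errors $\eta_i$ with $\sum_i\eta_i\le1/2$. Epoch $0$ begins in round $0$, and epoch $k$ begins at the $k$-th alarm. Level $i$ divides the epochs into consecutive blocks of length $b_i$.

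Ladder draws $R=\lceil(2/p)\ln(2K/\delta)\rceil$ independent prompts from $\mu$. At the beginning of each epoch, it treats each of them as follows, for $i=s,\dots,0$.

> If a level-$i$ block begins now, run a $(u_i,\eta_i)$-probe, provided that $i=s$ or the prompt failed the probe of the enclosing level-$(i+1)$ block.

A prompt that fails at level $0$ is *watched* throughout that level-$0$ block.

### 4.2 The Ladder Detection Stage

At the beginning of each epoch, Ladder stores the top token of every watched prompt. In each following round, it queries these prompts greedily. If an answer differs from the stored token, it raises an alarm and begins the next epoch in the same round.

With $s=0$ and $b_0=1$, the entire pool is searched at temperature $\epsilon$ after every alarm. This is the counterpart, in our model, of restarting B3IT.

### 4.3 Analysis: Errors and Cost

**Theorem 4.2 (Guarantee).** *Let $n_i$ be the cost of the level-$i$ probe, and set $u_{s+1}=1$. On every admissible sequence, Ladder succeeds with probability at least $1-\delta$ within a fixed budget $O(RW)$, where*

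$$W:=u_0T+\sum_{i=0}^s n_i\,u_{i+1}\Big(1+\frac K{b_i}\Big).$$

*The implied constant depends only on the constant in (P2).*

*Proof.* See Appendix B.5.

### 4.4 Ladder is Optimal

**Theorem 4.3 (Minimax cost).** *Under the assumptions of Section 2, with $\Phi$ as in (1), the following hold.*

1. *For every temperature cap $\bar\tau\in[\epsilon,\infty]$,*
$$Q([0,\bar\tau])\asymp\Phi\Big(\frac1{\bar\tau}+\log\frac1\epsilon\,\log\log\frac1\epsilon\Big).$$
2. *$Q_{\rm lp}\asymp\Phi(\log(1/\epsilon))$.*
3. *If $\mathcal T$ contains at most $r$ positive temperatures, then $Q(\mathcal T)\gtrsim\Phi(\epsilon^{-2/(3r+2)})$. When $T=K$, greedy decoding and $r$ suitable temperatures attain this bound, up to a factor depending only on $r$ and $d$.*

*Proof.* See Appendix B.6.

**Remark 4.4 (Slower drift).** Suppose that, for every $b$, any $b$ consecutive updates move logit differences by at most $\epsilon b^H$, with $0<H<1$. Then Ladder with thresholds $\epsilon b_i^H$ costs $O_H(\Phi(1))$, so renewal has constant price (Appendix B.6).

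**Takeaway.** If $T\ge K/\epsilon$, routine checks dominate, and restarting is optimal up to constants among all monitors. If $T=K\ge1/\epsilon$, Ladder saves a factor of order $\epsilon^{-1}/(\log(1/\epsilon)\log\log(1/\epsilon))$ over the best monitor confined to temperatures at most $\epsilon$. No token-only monitor saves more in the worst case.

## 5 Related Work

**Change detection behind APIs.** Chauvin et al. (2026a) is the closest work. Border Inputs, their discovery by repeated sampling and the two-stage design come from that paper. Its lower bound concerns one test on a given tie. Gao et al. (2025) compare output distributions with a kernel test, and Chauvin et al. (2026b) track log-probabilities. More recently, Zhang et al. (2026) avoid the discovery stage by comparing one-character responses. Tan et al. (2026) build boundary prompts from local copies of the models. To our knowledge, none of these works bounds the cost of remaining sensitive over a sequence of updates.

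**Tracking moving data.** Skipping an object because it cannot yet have reached a boundary is an old idea. It appears in Lipschitz optimization (Shubert, 1972), data in motion (Kahan, 1991) and the maintenance of classifier outputs under model updates (Koc and Ré, 2011). Ladder borrows this idea and estimates the distances from tokens. Hanneke et al. (2015) study label costs under concept drift, where the goal is low prediction error rather than detection of each change.

**Noisy search.** Repeating each comparison of a binary search gives $O(\log n\log\log n)$ queries. Backtracking removes the second factor (Feige et al., 1994; Karp and Kleinberg, 2007), and Gretta and Price (2023) obtain sharp constants. Theorem 3.2 shows that this factor is necessary in our game, where queries only move forward in time. Theorems 3.1 and 3.4 use standard coupling and change-of-measure tools (Tsybakov, 2009).

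## 6 Conclusion

Under (A1)–(A3), the minimax price of renewing a Border Input from output tokens is $\Theta(\log(1/\epsilon)\log\log(1/\epsilon))$. Reaching it requires many different temperatures, including warm ones.

The results have limits. The upper bounds assume a known update size, a provider that does not react to queries, and no inference noise beyond sampling. The lower bounds are worst-case: they use a table of logits, and some updates move only nearly tied prompts. Narrower classes of updates, or controls such as logit bias, may allow cheaper monitoring. We have not optimized constants or run experiments.

## A Notations

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O$ hide absolute constants, unless a subscript shows a dependence. We write $y_+=\max(y,0)$. We use the chain rule for the Kullback–Leibler divergence and the inequalities

$$\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big)^2\le\mathrm{KL}(P\|P')\le\chi^2(P\|P')$$

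(Tsybakov, 2009, Section 2.4). By the triangle inequality in $\ell_2$, every $\phi$ with values in $[0,1]$ then satisfies

$$\big|\sqrt{\mathbb E_P\phi}-\sqrt{\mathbb E_{P'}\phi}\big|\le\sqrt{\mathrm{KL}(P\|P')}.\tag{2}$$

## B Proofs

### B.1 Proof of Theorem 3.1

**The instance.** Set

$$K'=\lfloor K/2\rfloor,\qquad B=\lfloor T/K'\rfloor-1,\qquad q=2pL.$$

Then $K'\ge K/3$, $B\ge1$, $K'B\ge T/3$ and $q\le1/2$.

Stage $0$ is round $0$. Each stage $k=1,\dots,K'$ consists of one *drift round* followed by $B$ *test rounds*. Nothing changes in any leftover rounds.

Take $d=2$ and $\mu$ uniform. Independently for each prompt $x$, concatenate independent copies of the profile, called *cycles*. Shift the result by an independent uniform offset in $\{0,\dots,L-1\}$. This gives values $f_x(k)$ for $0\le k\le K'$. Call $x$ a *target* at stage $k$ if $k$ is one of its target times. This has probability $1/L$, and never happens at two consecutive stages.

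At the start of stage $k$, the first logit of $x$ minus the second is set to

$$-\epsilon/4\ \text{ if $x$ is a target},\qquad \tfrac\epsilon4\big(1+f_x(k)\big)\ \text{ otherwise}.$$

Mark each pair $(x,k)$ independently with probability $q$. Draw independent $U_k$, uniform on $\{1,\dots,2B\}$. If $U_k\le B$, a *hidden update* occurs in test round $U_k$ of stage $k$: the marked targets switch from $-\epsilon/4$ to $\epsilon/4$.

There are at most $K$ updates, each of size at most $3\epsilon/4$. A drift round flips all new targets, whose expected measure is $1/L\ge4p$. A hidden update flips a set of expected measure $q/L=2p$. For $u\ge\epsilon$, the expected measure of $\{\gamma\le u\}$ is at most $16(4u/\epsilon)/L\le u/4$.

Margins take finitely many values, so (A2) and (A3) amount to finitely many inequalities. By the law of large numbers, they all hold with probability at least $1-\delta$ once $|\mathcal X|$ is large enough.

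Fix a monitor with budget $Q$ that meets the success requirement on this $\mathcal X$. Judge its decisions against the schedule of drift rounds and hidden updates. It errs with probability at most $2\delta$. For the couplings below, give each cycle of each prompt its own stream of sampling randomness.

**Step 1: many targets are queried.** For test round $i$ of stage $k$, let $M_{k,i}$ count the distinct targets queried in that round. Let $F_{k,i}$ be the event that $U_k>i$ and that all decisions up to and including this round are correct. Then $\mathbb P(F_{k,i})\ge1/2-2\delta\ge1/4$.

Fix all randomness except $U_k$ and the marks of stage $k$. All values $U_k>i$ give the same run up to the end of this round, whatever the marks. Suppose this run lies in $F_{k,i}$. If instead $U_k=i$, and none of the run's $M_{k,i}$ targets is marked, the monitor sees the same answers. It then makes its first error in this round.

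The first error therefore occurs here with probability at least $\frac1{2B}\mathbb E[\mathbf 1_{F_{k,i}}(1-q)^{M_{k,i}}]$. Summing over rounds and using $1-q\ge e^{-2q}$ gives

$$\sum_{k,i}\mathbb E\big[\mathbf 1_{F_{k,i}}e^{-2qM_{k,i}}\big]\le4B\delta.$$

Let $S=\sum_{k,i}\mathbb P(F_{k,i})\ge K'B/4$ and $Y=\sum_{k,i}\mathbb E[\mathbf 1_{F_{k,i}}M_{k,i}]$. Jensen's inequality gives $Se^{-2qY/S}\le4B\delta$. Hence

$$Y\ge\frac{K'B}{8q}\ln\frac{K'}{16\delta}\gtrsim K'B\,\frac\epsilon p\ln\frac K\delta.$$

Since $Q\ge Y$, this gives the term $\epsilon T$ in (1).

**Step 2: each target must be caught.** Let $V$ count the pairs $(x,k)$, with $k\ge1$, such that $x$ is a target at stage $k$ and is queried during that stage. Each pair contributes to at most $B$ of the counts $M_{k,i}$, so

$$\mathbb EV\ge Y/B\gtrsim K'\,\frac\epsilon p\ln\frac K\delta.\tag{3}$$

Fix one cycle of one prompt. Condition on all randomness except that cycle's profile and sampling stream. The monitor is now a deterministic player of the catching game. Its query times are nondecreasing, and before a catch it receives exactly the game's answers.

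Summing the price inequality over all cycles of all prompts gives $Q\ge A\,\mathbb EV$. With (3), this gives the term $\epsilon KA$.

**Step 3: the first search.** Whether $x$ is ever queried is determined before any answer about $x$ is seen. This event is therefore independent of the offset and cycles of $x$. At most $Q$ prompts are queried, and each prompt is a target in $K'/L$ of the stages $k\ge1$ on average. Thus $\mathbb EV\le QK'/L$, and (3) gives $Q\gtrsim p^{-1}\ln(K/\delta)$.

The three bounds together give $Q\gtrsim\Phi(A)$. The argument is unchanged for log-probability queries. ∎

### B.2 Proof of Theorem 3.2

**The profile.** Let $I_J=\{0,\dots,L-1\}$. For $j=J,\dots,1$, an independent fair coin chooses $I_{j-1}$ to be the second quarter of $I_j$ (level $j$ is *early*) or the third quarter (level $j$ is *late*). Then $|I_j|=4^j$, and we define $k^*$ by $I_0=\{k^*\}$. With $H_j$ the middle half of $I_j$, set

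$$f(k)=\sum_{j=1}^J\min\{\operatorname{dist}(k,H_j),\,4^{j-1}\}.$$

Term $j$ vanishes on $H_j$. It equals $4^{j-1}$ at both ends of $I_j$ and everywhere outside $I_j$. So it varies only between neighbors that both lie in $I_j$ but do not both lie in $H_j$. Since $I_{j-1}\subset H_j$, at most one term varies between any two neighbors. Thus $f$ is $1$-Lipschitz. Also $f(k^*)=0$, and $f(0)=f(L-1)>0$ is nonrandom.

Given $v\ge1$, take the least $j\ge1$ with $4^{j-1}\ge v$. Then $\{f<v\}\subset I_{\min(j,J)}$, which has at most $4^j\le16v$ points. Hence $f$ is a profile.

Condition on $I_J,\dots,I_j$, where $j\ge1$. The formula gives two facts.

- **(F1)** Outside $I_j$, the function $f$ is fixed.
- **(F2)** If level $j$ is late, $f$ is fixed at all times before the third quarter of $I_j$. If it is early, the values at those times are no larger, and they differ only in the second quarter.

Let $E_j$ be the event that some query falls in $I_j$, and let $a_j=\mathbb P(E_j)$. Then

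$$\mathbb P(\text{catch})=a_0\le a_1\le\dots\le a_J\le\mathbb EN.$$

By (F1), the event $E_j$ and the location of the first query in $I_j$ are independent of the level-$j$ coin, given $I_J,\dots,I_j$.

**Log-probabilities.** On $E_j$, the first query in $I_j$ misses $I_{j-1}$ with conditional probability at least $1/2$. In that case it precedes any catch. The sets $I_j\setminus I_{j-1}$ are disjoint, so $\mathbb EN\ge\sum_{j=1}^Ja_j/2\ge Ja_0/2$.

**Tokens.** Let $m=\lfloor\frac12\log_2J\rfloor$ and $w=m+1$. Since $\epsilon\le\epsilon_0$, we may assume that $J$ is large.

Let $N_j$ be the number of queries in the second quarter of $I_j$ if level $j$ is late, and $0$ otherwise. These queries lie in $I_j\setminus I_{j-1}$ and precede any catch. Hence $N\ge\sum_jN_j$.

We claim that, for $w\le j\le J$,

$$a_j-a_{j-w}\ \ge\ 2^{-m-1}\,\mathbb P(E_j,\ \text{level $j$ late},\ N_j\le m).\tag{4}$$

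Condition on $I_J,\dots,I_j$. Let $h$ be the transcript of all queries made at times before the third quarter of $I_j$. The player is deterministic, so $h$ also determines its next query, if any. Since times are nondecreasing, $h$ determines whether $E_j$ occurs.

Consider a transcript $h$ that implies $E_j$ and has at most $m$ queries in the second quarter. By (F2), its probability when level $j$ is late does not depend on the lower coins. Now make level $j$ early, with any choice of lower coins.

Only the answers in the second quarter change in law. There, token 1 still has probability at least $1/2$, and the probability of token 2 has not decreased. Every answer thus keeps at least half of its probability, at any temperature. Consequently,

$$\mathbb P(h\mid\text{early, lower coins})\ge2^{-m}\,\mathbb P(h\mid\text{late}).$$

Given that level $j$ is early, a fixed time lies in $I_{j-w}$ with probability at most $2^{-m}$. So for a fraction at least $1-m2^{-m}\ge1/2$ of the choices of lower coins, $I_{j-w}$ avoids all queries of $h$. Every later query comes after $I_{j-w}$ has ended. For these choices, $h$ implies $E_j\setminus E_{j-w}$. Summing over $h$ proves (4).

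By (4), the independence noted above and Markov's inequality,

$$a_j-a_{j-w}\ge2^{-m-1}\Big(\frac{a_j}2-\frac{\mathbb EN_j}m\Big).\tag{5}$$

If $a_J\ge J^2a_0$, then $\mathbb EN\ge J^2a_0$ and we are done. Otherwise $a_0>0$, and

$$\sum_{j=w}^J\ln\frac{a_j}{a_{j-w}}\le w\ln\frac{a_J}{a_0}\le2w\ln J.$$

Call $j$ *lossy* if $a_j-a_{j-w}>2^{-m-3}a_j$. Each lossy level contributes more than $2^{-m-3}$ to this sum. So there are at most $2^{m+4}w\ln J=O(\sqrt J\log^2J)$ lossy levels.

At least $J/2$ levels in $[w,J]$ are therefore not lossy. For each of them, (5) gives $\mathbb EN_j\ge ma_j/4\ge ma_0/4$. Hence $\mathbb EN\ge Jma_0/8$. ∎

### B.3 Proof of Theorem 3.4

**The profile.** Let $c=L/2$, and let $k^*$ be uniform on $\{c,\dots,c+G-1\}$. Set

$$f(k)=\min(|k-k^*|,G)+(|k-c|-2G)_+.$$

The first term varies only where the second vanishes, so $f$ is $1$-Lipschitz. Its endpoint values are $L/2-G$ and $L/2-G-1$. If $f(k)<v$, then $|k-k^*|<v$ when $v\le G$, and $|k-c|<3v$ when $v>G$. Hence $f$ is a profile.

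We compare it with the fixed function $f_0(k)=G+(|k-c|-2G)_+$.

**One query.** Greedy answers are the same under $f_0$ and $f$. At a temperature $\tau>0$, the laws differ only if $y:=|k-k^*|<G$. The gaps are then $g_0=\frac\epsilon4(1+G)$ and $g=\frac\epsilon4(1+y)$.

Let $\alpha_0\le\alpha$ be the corresponding probabilities of token 2. The divergence $\mathrm{KL}(\mathrm{Ber}(\alpha_0)\|\mathrm{Ber}(\alpha))$ is at most

$$\frac{(\alpha-\alpha_0)^2}{\alpha(1-\alpha)}\le\frac\alpha{1-\alpha}=e^{-g/\tau}.$$

Averaged over $k^*$, this is at most $\frac2G\sum_{y\ge0}e^{-\epsilon(1+y)/(4\tau)}\le8\tau/(\epsilon G)$.

The divergence is also at most $(g_0-g)^2/(8\tau^2)\le(\epsilon G/\tau)^2$, because $\ln(1+e^t)$ has second derivative at most $1/4$. Thus every fixed query has average divergence at most $8\kappa$.

**Adaptive queries.** Let $M=\lfloor1/(104\kappa)\rfloor$. If $M=0$, then $\mathbb P(\text{catch})\le\mathbb EN\le104\kappa\,\mathbb EN$. Assume now that $M\ge1$.

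Run the player for at most $M$ queries, without stopping it at a catch. Let $N'$ be the number of queries made, and let $D$ be the event that one of them is at $k^*$. Write $\mathbb P$ and $\mathbb P_0$ for the joint laws of $k^*$ and this transcript when answers come from $f$ and from $f_0$. Put $n_0=\mathbb E_0N'$.

Under $\mathbb P_0$, the transcript is independent of $k^*$. So $\mathbb P_0(D)\le n_0/G\le\kappa n_0$, and the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le8\kappa n_0$. By (2),

$$\mathbb P(D)\le2\kappa n_0+16\kappa n_0=18\kappa n_0.$$

Next apply (2) to $N'/M$, and use $N'\le N+M\mathbf 1_D$:

$$\frac{n_0}M\le\frac{2\,\mathbb EN'}M+16\kappa n_0\le\frac{2\,\mathbb EN}M+52\kappa n_0.$$

Since $52\kappa M\le1/2$, we obtain $n_0\le4\,\mathbb EN$. A catch outside $D$ requires $N\ge M+1$. Therefore

$$\mathbb P(\text{catch})\le\mathbb P(D)+\frac{\mathbb EN}{M+1}\le176\kappa\,\mathbb EN.\qquad∎$$

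### B.4 Proof of Lemma 4.1

For $\tau\le\gamma$, the inequality $\sum_i y_i^\lambda\le(\sum_iy_i)^\lambda$, with $\lambda=\gamma/\tau\ge1$, gives

$$\sum_{i\ne\rm top}e^{-(z_{\rm top}-z_i)/\tau}\le e^{-\gamma/\tau}.$$

Hence, at every $\tau>0$, a sample differs from the top token with probability at most $e^{1-\gamma/\tau}$. Let $\xi$ be an independent standard exponential variable. For $\tau\ge\epsilon$, (A3) gives

$$\mathbb E_\mu e^{-\gamma/\tau}=\mathbb P(\gamma\le\tau\xi)\le\mathbb E\max(\tau\xi,\epsilon)\le2\tau.\tag{6}$$

**Part 1.** Find the top token greedily, then draw $\lceil18\ln(1/\eta)\rceil$ samples at temperature $u$. Pass if at least $9/10$ of them equal the top token.

If $\Delta\le u$, then $\gamma\le u$, so the top token has probability at most $e/(1+e)<0.732$. Hoeffding's inequality gives (P1). By Markov's inequality, the probe fails with probability at most $10e^{1-\gamma/u}$. Then (6) gives (P2).

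**Part 2.** Let $a=u/\tau\le1$. Find the top token greedily, then draw $n=\lceil C_d\,a^{-2}\ln(1/\eta)\rceil$ samples at temperature $\tau$. For each other token $i$, average the score

$$e^{-2a}\,\mathbf 1\{\text{sample}=\text{top}\}-\mathbf 1\{\text{sample}=i\}.$$

Fail if some average is negative.

The score lies in $[-1,1]$. Its mean is $\pi\,(e^{-2a}-e^{-(z_{\rm top}-z_i)/\tau})$, where $\pi\ge1/d$ is the probability of the top token. If $\Delta\le u$, the mean for the runner-up is at most $-a/(e^2d)$. Hoeffding's inequality gives (P1) when $C_d$ is large enough.

If $\Delta\ge3u$, every mean is $\gtrsim_d\min(\Delta/\tau,1)$. By Chebyshev's inequality, the failure probability is $\lesssim_d u^2/\min(\Delta,\tau)^2$. This bound is trivial when $\Delta<3u$. Prompts with $\Delta\le\tau$ therefore contribute $O_d(u)$ to the average, since

$$\mathbb E_\mu\min(1,u^2/\Delta^2)\le\int_0^1\mu(\gamma\le u/\sqrt t)\,dt\le2u.$$

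Failure also requires at least $n/9$ samples other than the top token, which has probability at most $9e^{1-\gamma/\tau}$. For $\Delta>\tau$, the geometric mean of our two bounds is $\lesssim_d(u/\tau)e^{-\gamma/(2\tau)}$. By (6), its average is $O_d(u)$. This proves (P2).

**Part 3.** Read the gap, and fail exactly when it is at most $u$. ∎

### B.5 Proof of Theorem 4.2

Consider an ideal run in which epochs begin at the true updates. The pool members, together with their probe outcomes, are then independent and identically distributed. Ladder coincides with this run until it misses an update or exhausts its budget. Up to that point its stored tokens are current, so it raises no false alarm.

**Missed updates.** Suppose the top token of $x$ changes between epochs $k$ and $k+1$. Let $k_i$ be the first epoch of the level-$i$ block containing $k$. One of the epochs $k$ and $k+1$ has a different top token from epoch $k_i$, and both lie within $b_i$ updates of it. By (A1), the gap of $x$ in epoch $k_i$ is at most $u_i$.

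By (P1) and a union bound over levels, $x$ is watched in epoch $k$ with probability at least $1/2$. By (A2), the update is missed with probability at most $(1-p/2)^R\le\delta/(2K)$. Some update is thus missed with probability at most $\delta/2$.

**Cost.** Let $Z$ count the queries spent on one pool member. There are at most $1+K/b_i$ level-$i$ blocks. For $i<s$, a probe in such a block requires a failure at level $i+1$, which has probability $O(u_{i+1})$ by (P2). Watching accounts for at most $T+K+1\le3T$ possible queries, each made with probability $O(u_0)$.

All the $u_i$ are at least $\epsilon$. So for some constant $C$, we have $\mathbb EZ\le CW$ and, always, $Z\le CW/\epsilon$.

The variable $X=\epsilon Z/(CW)$ lies in $[0,1]$ and has mean at most $\epsilon$. Hence $\mathbb Ee^X\le e^{(e-1)\epsilon}$. By Markov's inequality, the total cost exceeds $3CRW$ with probability at most

$$e^{(e-4)R\epsilon}\le e^{-Rp}\le\delta/2.$$

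We take $3CRW$ as the budget. ∎

### B.6 Proof of Theorem 4.3 and Remark 4.4

**Lower bounds.** Since $J\asymp\log(1/\epsilon)$, Theorems 3.1 and 3.2 give the lower bound in part 2 and the logarithmic term in part 1.

For a finite cap $\bar\tau$, apply Theorem 3.4 with $G=L/8\ge32/\epsilon$. Then $\kappa\le\bar\tau$, so the price is $\gtrsim1/\bar\tau$. The two bounds combine because $\Phi(A+A')\le\Phi(A)+\Phi(A')$.

For part 3, let $A=\epsilon^{-2/(3r+2)}$. On a logarithmic scale, the closed interval $[\epsilon A,1]$ has length $\frac{3r}2\ln A$. Each positive $\tau\in\mathcal T$ defines an open interval $(\tau/\sqrt A,\ \tau A)$ of logarithmic length $\frac32\ln A$. At most $r$ such open intervals cannot cover the closed one.

Choose an uncovered point $g$ and set $G=\lceil g/\epsilon\rceil$. Then $A\le G\le L/8$ and $g\le\epsilon G\le2g$. Every positive temperature satisfies $\tau\le g/A$ or $\tau\ge g\sqrt A$. Thus $\kappa\le4/A$, and Theorems 3.4 and 3.1 apply.

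**Upper bounds in parts 1 and 2.** Take

$$b_i=2^i,\qquad s=\Big\lfloor\log_2\frac{\min(\bar\tau,1)}\epsilon\Big\rfloor,\qquad \eta_i=\frac1{8\min(i+1,\,s+1-i)^2}.$$

Then $\sum_i\eta_i\le\pi^2/24<1/2$. Lemma 4.1(1) gives $n_i\lesssim\log\big(2\min(i+1,s+1-i)\big)$, using only allowed temperatures.

The top level contributes $O(1+\epsilon K/\min(\bar\tau,1))$ to $W$. The other levels contribute

$$\sum_{i<s}n_i2^{i+1}\epsilon+2\epsilon K\sum_{i<s}n_i\ \lesssim\ 1+\epsilon K\,s\log(s+2).$$

Since $u_0T=\epsilon T$, Theorem 4.2 proves part 1. For part 2, use the same blocks with $\bar\tau=1$ and $n_i=1$.

**Upper bound in part 3.** Here $T=K$, and constants may depend on $r$ and $d$. Let $\beta=2^h$ be the largest power of two with $\beta^{3r+2}\le1/\epsilon$. If $r=0$ or $h=0$, watching the whole pool costs $O(RT)$, which suffices.

Otherwise use the temperatures $\tau_j=\epsilon\beta^{3j}$ for $1\le j\le r$. For each $j$ and each $0\le\ell\le h$, include a level with block length $2^\ell\beta^{3j-1}$. Probe it at temperature $\tau_j$, with error $2^{-\min(\ell,h-\ell)}/(8r)$. These errors sum to at most $1/2$. We bound $W$ using Lemma 4.1(2).

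- For $\ell<h$, the probe costs $O(\beta^24^{-\ell}(\ell+1))$, and the next threshold is twice the current one. For each $j$, these levels contribute $O(\epsilon\beta^{3j+1}+\epsilon K\beta^2)=O(1+\epsilon K\beta^2)$.
- For $\ell=h$, the probe costs $O(1)$. The next threshold is at most $1$ and at most $O(\beta^2)$ times the current one. This also holds at the top level, by the maximality of $\beta$. These levels contribute $O(1+\epsilon K\beta^2)$.

Finally, $u_0T=\epsilon\beta^2K$. So $W=O(1+\epsilon K\beta^2)$, and $\beta^2\le\epsilon^{-2/(3r+2)}$.

**Remark 4.4.** Take $b_i=2^i$, $u_i=\epsilon2^{iH}$ and $s=\lfloor H^{-1}\log_2(1/\epsilon)\rfloor$, with $\eta_i$ as in part 1. Appendix B.5 uses (A1) only to bound the movement over at most $b_i$ updates by $u_i$, so it applies unchanged.

The top level contributes $O(1+\epsilon K)$. The bound $n_i\lesssim\log(s+2-i)$ gives $\sum_{i<s}n_iu_{i+1}=O_H(1)$. The bound $n_i\lesssim\log(i+2)$ gives $\sum_{i<s}n_iu_{i+1}/b_i=O_H(\epsilon)$. Hence $W=O_H(1+\epsilon T+\epsilon K)$. ∎
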